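# A criterion for the exact reduction of semialgebraic generalized Nash problems to Nash problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider player-convex generalized Nash equilibrium problems (GNEPs) with semialgebraic constraints and a bounded feasible set. We determine when such a problem can be replaced, continuously in the objective functions, by one convex Nash game on compact strategy sets. This is possible if and only if an integer defined from the constraints by stable homotopy equals one. In that case there is a smooth exact penalization, with two auxiliary players, that has no infeasible equilibria. The criterion needs no constraint qualification, and it is decidable for polynomial constraints with rational coefficients. Ordinary degree cannot replace it: the Hopf map yields a two-player GNEP with linear constraints that has homological index one and is solvable for all player-convex objectives, yet admits no such reduction.

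**Key words:** Generalized Nash equilibrium problem, Exact penalization, Stable homotopy.

## 1 Introduction

We study the Generalized Nash Equilibrium Problem (GNEP) in which player $\nu=1,\dots,N$ solves

$$\begin{aligned}&\text{minimize}_{x^\nu}\ \ \theta_\nu(x^\nu,x^{-\nu})\\ &\text{subject to}\ \ g_i(x^\nu,x^{-\nu})\le 0,\quad i\in I_\nu .\end{aligned}\tag{1}$$

The following assumptions are in force throughout:

- $x=(x^1,\dots,x^N)\in\mathbb R^n$, and the sets $I_\nu$ partition $\{1,\dots,m\}$ (a shared constraint is listed once for each player, and an equation counts as two inequalities);
- $\theta_\nu$ and $g_i$, $i\in I_\nu$, are continuously differentiable on $\mathbb R^n$ and convex in $x^\nu$;
- the $g_i$ are semialgebraic, for instance polynomials, and the feasible set $\mathcal F=\{x: g(x)\le0\}$ is bounded.

The feasible set $K_\nu(x^{-\nu})$ of a player may be empty and may vary discontinuously. We write $\Theta(x)=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. We regard the constraints as fixed and the objective functions as variable.

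Facchinei and Pang [8] proposed to replace (1) by a single Nash Equilibrium Problem (NEP) with a finite penalty parameter, instead of the sequence of NEPs used in [17]. If the multipliers are uniformly bounded, every solution of (1) solves their penalized game. In the other direction, a solution of the penalized game must be assumed feasible, and they doubted that this proviso could be removed.

Later work removes it under sufficient conditions. These include extended Mangasarian–Fromovitz conditions [6, 7], and error bound, descent or Slater conditions [1]. Reductions of a different kind, with auxiliary variables and again under a Slater condition, follow from [9]. These results do not say whether a failure is due to the chosen reformulation or to the problem itself.

Our aim is to settle this question. We therefore use a notion of reduction that asks very little. Let $D$ be the closed Euclidean unit ball of $\mathbb R^n$.

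**Definition 1.** A *Nash scheme* consists of

1. finitely many players with nonempty compact convex strategy sets, whose product is $U\subseteq\mathbb R^k$;
2. continuous objective functions $P_j(p,u)$ on $D\times U$, each convex in the player's own strategy $u^j$;
3. a continuous output map $\sigma:D\times U\to\mathbb R^n$.

The constraints of (1) are *reducible* if there is a Nash scheme with the following property. For every $p\in D$ and every equilibrium $u$ of the game $P(p,\cdot)$, the point $\sigma(p,u)$ solves (1) with the linear objectives $\theta_\nu(x)=-\langle p^\nu,x^\nu\rangle$.

The scheme may have any number of players and variables, and may depend on the constraints in any way. It has to handle only linear objectives, and need not produce all solutions. A fixed finite sequence of such games, each depending continuously on the outcomes of the earlier ones, is again a Nash scheme: take all the players together.

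Compactness of $U$ guarantees that equilibria exist. It also prevents constraints from being merely disguised, since a player minimizing $s f(x)$ over $s\in\mathbb R$ enforces the equation $f(x)=0$. The partial penalization of [8] with compact private sets is covered by the definition, while games on unbounded strategy sets are not.

In Section 2 we attach an integer $d\ge0$ to the constraints and prove that they are reducible exactly when $d=1$. In that case a much stronger reduction exists: one smooth penalization, with $O(n)$ extra variables, that has no spurious equilibria for any objectives once the penalty parameter exceeds an explicit threshold. In Section 3 we show that the condition $d=1$ is decidable for rational polynomial constraints. If the Mangasarian–Fromovitz condition holds for every player on all of $\mathcal F$, then $d$ is a greatest common divisor of Brouwer degrees. In general it is subtler. Every element of the stable homotopy groups of spheres in positive dimension occurs as the obstruction for a two-player problem with linear constraints.

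The topological tools are classical. The link between parametrized fixed point problems and stable homotopy is due to Dold [5], and our Propositions 1 and 2 adapt the two halves of the Pontryagin–Thom construction. In game theory, stable homotopy appears in the equilibrium refinement of [11], and Hopf's extension theorem is used to remove unwanted equilibria in [10]. Levy [15, 16] represents certain convex-valued correspondences and fixed point correspondences by games with additional players. To our knowledge the criterion, its decidability and its realization by linear constraints are new.

## 2 Exact penalization and the reduction index

Fix a box $X=X_1\times\dots\times X_N$ containing $\mathcal F$ in its interior. Put
$$Q=[-1,1]^{2n+1},\qquad W=[-1,1]^n\times Q,$$
and write the points of $W$ as $w=(v,u)$. Given a map $\Psi:\mathbb R^n\times\mathbb R^{3n+1}\to\mathbb R^{3n+1}$, consider the following NEP with $N+2$ players:

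$$\begin{aligned}&\min_{x^\nu\in X_\nu}\ \theta_\nu(x)+\rho\,\langle v^\nu,x^\nu\rangle\qquad(\nu=1,\dots,N),\\ &\min_{w\in W}\ \langle\Psi(x,w'),w\rangle,\qquad\qquad \min_{w'\in W}\ \|w'-w\|^2.\end{aligned}\tag{2}$$

This game is player-convex, and it has an equilibrium whenever $\Psi$ is continuous. The vector $v$ plays the role of a subgradient of a nondifferentiable penalty term. It is set by two auxiliary players whose problems involve neither $\theta$ nor $\rho$. We ask whether $\Psi$ can be chosen so that (2) is exact.

The answer depends only on the set
$$\Lambda=\{(x,v)\in\mathcal F\times\mathbb R^n:\ \langle v^\nu,z-x^\nu\rangle\le0\ \text{ for all } \nu\text{ and all } z\in K_\nu(x^{-\nu})\}.$$
This set is semialgebraic and is a cone in $v$. By convexity,
$$x\text{ solves (1)}\iff (x,-\Theta(x))\in\Lambda.\tag{3}$$

**Definition 2.** A *cycle* is a compact oriented smooth $n$-manifold $M$, possibly with boundary, together with a continuous map $(\xi,\omega):M\to\Lambda$, such that

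1. the tangent bundle of $M$ is stably trivial, that is, it becomes trivial after a trivial bundle is added;
2. $\omega$ has no zero on $\partial M$.

The degree of the cycle is the Brouwer degree of $\omega$ at $0$. Taking disjoint unions and reversing orientations shows that the degrees form a subgroup $d\mathbb Z$ of $\mathbb Z$, with $d\ge0$. We call $d$ the *reduction index* of the constraints.

If $d\ne0$, then (1) is solvable for all objectives. Indeed, take a cycle of nonzero degree and multiply $\omega$ by a large constant. Then $\omega+\Theta\circ\xi$ has the same degree, so it has a zero, and (3) applies.

We need two extension properties of $\Lambda$. A semialgebraic set is homeomorphic to a finite union of open simplices of a complex [2]. It is therefore finite-dimensional and locally contractible, hence an absolute neighborhood retract [14, Chapter V]. This gives:

**(E)** Every continuous map from a closed subset of a metric space into $\Lambda$ extends continuously to a neighborhood of that subset.

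If $\Lambda$ is closed, we may apply (E) to the identity of $\Lambda$. Since $\Lambda\cap\{\|v\|\le3\}$ is then compact, we obtain:

**(R)** If $\Lambda$ is closed, there are $\delta>0$ and a continuous map $\pi$ from $\{(x,v):\|v\|\le2,\ \operatorname{dist}((x,v),\Lambda)<\delta\}$ into $\Lambda$ that moves every point by less than $1$.

**Proposition 1.** Each of the following conditions implies $d=1$.

1. The constraints are reducible.
2. The set $\Lambda$ is closed, and some Nash scheme satisfies $\operatorname{dist}((\sigma(p,u),p),\Lambda)<\delta$ for all $p\in D$ and all equilibria $u$, where $\delta$ is the constant in (R).

*Proof.* Let $T_j(p,u)$ be the unique minimizer of $P_j(p,\cdot,u^{-j})+\|\cdot-u^j\|^2$ over the strategy set of player $j$. The map $T=(T_j)$ is continuous. By convexity, the fixed points of $T(p,\cdot)$ are the equilibria. Extend $T$ and $\sigma$ to $D\times\mathbb R^k$ by composing with the projection onto $U$, and let $Z$ be the compact set $\{(p,u):u=T(p,u)\}$.

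There are an open neighborhood $O$ of $Z$ in $D\times\mathbb R^k$ and a continuous map $(\xi,\omega):O\to\Lambda$ with
$$\|\omega(p,u)-p\|<1.\tag{4}$$
In the first case, extend the map $(p,u)\mapsto(\sigma(p,u),p)$ from $Z$ by (E), and shrink the neighborhood. In the second case, compose this map with $\pi$.

Since $T$ is bounded, $\|u-T(p,u)\|$ is bounded away from zero outside $O$. Choose a smooth map $T'$ uniformly close to $T$, and put $G(p,u)=u-T'(p,u)$. By Sard's theorem there is an arbitrarily small $a\in\mathbb R^k$ that is a regular value both of $G$ and of its restriction to $\partial D\times\mathbb R^k$. Then $M=G^{-1}(a)$ is a compact $n$-manifold contained in $O$, and its boundary lies over $\partial D$. The derivative of $G$ trivializes its normal bundle. Hence $M$ is oriented and its tangent bundle is stably trivial.

Let $p$ be an interior regular value of the projection $M\to D$. The points above $p$ are the solutions of $G(p,u)=a$. Up to one global sign, each is counted with the sign of $\det\nabla_uG$. These signs add up to the degree of $G(p,\cdot)$, which is $1$ because $T'$ is bounded. So the projection has degree $\pm1$. By (4), the segment from $p$ to $\omega(p,u)$ avoids the origin on $\partial M$. Thus $\omega$ also has degree $\pm1$. △

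For the converse we turn a cycle into a system of equations.

**Proposition 2.** If $d=1$, there are continuous maps $H:Q\to\mathbb R^n\times\mathbb R^{n+1}$ and $\xi:Q\to X$, and a constant $c>1$, such that

1. $H(u)=cu$ for $u\in\partial Q$;
2. if $H(u)=(v,0)$ and $\|v\|_\infty\le1$, then $(\xi(u),v)\in\Lambda$.

*Proof.* Take a cycle $(M,\xi,\omega)$ of degree $1$. By Whitney's theorem we may embed $M$ in the interior of $Q$. Its normal bundle is stably trivial and has rank $n+1>\dim M$, so it is trivial. Thus $M$ is the core $M\times\{0\}$ of a closed tube $V\cong M\times B$ in the interior of $Q$, where $B$ is the unit ball of $\mathbb R^{n+1}$. After reflecting a coordinate of $B$ over some components of $M$, we may assume that this identification preserves orientation.

Define $H_0(z,t)=(\omega(z),t)$ for $(z,t)\in V$. This map has no zero on $\partial V$ and has degree $1$. Also put $H_0(u)=u$ on $\partial Q$.

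Let $E$ be the closure of $Q\setminus V$. After rounding corners, $E$ is a compact oriented manifold with boundary $\partial Q\cup\partial V$. It is connected because $M$ has codimension at least two. On $\partial E$, the map $H_0/\|H_0\|$ into the sphere $S^{2n}$ has total degree $1-1=0$. Hopf's extension theorem states that a map of degree zero from the boundary of a compact connected oriented $(2n+1)$-manifold to $S^{2n}$ extends over the manifold [13, Chapter 5]. Hence $H_0$ extends continuously over $E$ without zeros.

Choose $c$ so large that $H=cH_0$ satisfies $\|H\|_\infty>1$ on $E$. Then $c>1$, and the first assertion holds. Extend $\xi$ from $M$ to a continuous map $Q\to X$ by Tietze's theorem.

If $H(u)=(v,0)$ with $\|v\|_\infty\le1$, then $u\notin E$. Therefore $u\in M$ and $v=c\,\omega(u)$. Since $\Lambda$ is a cone in $v$, we get $(\xi(u),v)\in\Lambda$. △

For $i\in I_\nu$, let $r_i(x)\in\mathbb R^n$ be the vector whose block $\nu$ is $\nabla_{x^\nu}g_i(x)$ and whose other blocks are zero. A KKT multiplier at $x\in\mathcal F$ is a vector $\lambda\ge0$ such that $\Theta(x)+\sum_i\lambda_ir_i(x)=0$ and $\lambda_ig_i(x)=0$ for all $i$.

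**Theorem 1.** Under the standing assumptions, the following statements are equivalent.

(a) The constraints are reducible.

(b) $d=1$.

(c) There is a $C^\infty$ map $\Psi$, independent of the objectives, such that for all objectives and all $\rho>\max_X\|\Theta\|_\infty$, the $x$-part of every equilibrium of (2) solves (1).

When these hold, $\Psi$ can be chosen so that, for the same values of $\rho$, every solution of (1) with a KKT multiplier of norm at most $\rho$ is the $x$-part of an equilibrium of (2). If $\Lambda$ is closed, $\Psi$ can be chosen so that this holds for every solution of (1).

*Proof.* To obtain (a) from (c), use (2) with $\rho=2$ and output $x$. Proposition 1 shows that (a) implies (b).

Assume (b), and take $H$ and $\xi$ from Proposition 2. If $\Lambda$ is closed, put $C=\Lambda$. Otherwise put
$$C=\Big\{\Big(x,\sum_i\lambda_ir_i(x)\Big):\ x\in\mathcal F,\ \lambda\ge0,\ \|\lambda\|\le1,\ \lambda_ig_i(x)=0\text{ for all }i\Big\}.$$
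In both cases $C$ is a nonempty closed subset of $\Lambda$. On $X\times W$ define
$$\Psi^0(x,v,u)=\operatorname{dist}((x,v),C)\cdot\big(\xi(u)-x,\ H(u)-(v,0)\big),$$
and extend $\Psi^0$ continuously to the whole space.

Every open set is the positivity set of a nonnegative $C^\infty$ function. Take such functions for $\{\Psi^0_j>0\}$ and for $\{\Psi^0_j<0\}$, and let $\Psi_j$ be their difference. Then $\Psi$ is $C^\infty$, and its components have the same signs as those of $\Psi^0$.

At an equilibrium of (2) we have $w'=w$ and
$$\Psi^0_j(x,w)>0\ \Rightarrow\ w_j=-1,\qquad\quad \Psi^0_j(x,w)<0\ \Rightarrow\ w_j=1.\tag{5}$$
We claim that $(x,v)\in\Lambda$. This is clear if $(x,v)\in C$, so suppose that the distance to $C$ is positive.

If $u_j=1$ for some $j$, then $H_j(u)=c>1$. The corresponding component of $\Psi^0$ is then positive, which contradicts (5). The case $u_j=-1$ is symmetric. So $u$ is interior to $Q$, and (5) gives $H(u)=(v,0)$. By Proposition 2, $(\xi(u),v)\in\Lambda$.

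Suppose that $x_j>\xi_j(u)$ for some $j$. Then $v_j=1$ by (5). The objective of the player who controls $x_j$ has partial derivative $\Theta_j(x)+\rho>0$, so $x_j$ is at its lower bound in $X$. This is impossible because $\xi(u)\in X$. The case $x_j<\xi_j(u)$ is symmetric. Hence $x=\xi(u)$, and the claim follows.

In particular $x\in\mathcal F$, so $x$ is interior to $X$. The optimality conditions of the first $N$ players now read $\Theta(x)+\rho v=0$. Thus $(x,-\Theta(x))\in\Lambda$, and $x$ solves (1) by (3). This proves (c).

Finally, let $x$ be a solution of one of the two kinds in the statement, and put $v=-\Theta(x)/\rho$. Then $(x,v)\in C$ and $\|v\|_\infty<1$. For any $u\in Q$ put $w=w'=(v,u)$. We have $\Psi(x,w')=0$ and $\Theta(x)+\rho v=0$, so this point is an equilibrium of (2). △

Under the bounded multiplier assumption of [8], the solutions of (1) are therefore exactly the $x$-parts of the equilibria of (2) for all large $\rho$, provided that $d=1$. No feasibility proviso is left. If $d\ne1$, the doubt expressed in [8] is justified for every Nash scheme.

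When $\Lambda$ is closed, Proposition 1 also compares the sequential and the exact approaches. If there is a sequence of Nash schemes whose errors $\operatorname{dist}((\sigma(p,u),p),\Lambda)$ tend to zero uniformly over $p$ and over the equilibria, then $d=1$, and one exact game suffices.

The two classical existence frameworks have $d=1$. Under Debreu's hypotheses [4], the maps $K_\nu$ are nonempty-valued and continuous on compact convex private sets. The objectives $-\langle p^\nu,x^\nu\rangle+2\operatorname{dist}(x^\nu,K_\nu(x^{-\nu}))$ then give a reduction. In Rosen's setting [18], the constraints are shared and $\mathcal F$ is nonempty and convex. With $\Pi$ the projection onto $\mathcal F$, the map $z\mapsto(\Pi z,z-\Pi z)$ on a large ball is a cycle of degree $1$.

## 3 Computing the index

Let $\Omega_*$ denote framed bordism. It is a homology theory, and for a finite polyhedral pair $\Omega_j(A,A_0)$ is the stable homotopy group $\pi^s_j(A/A_0)$ [20, Chapter 12]. Put $\Lambda^\times=\{(x,v)\in\Lambda:v\ne0\}$. Definition 2 says that $d\mathbb Z$ is the image of the homomorphism
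$$\Omega_n(\Lambda,\Lambda^\times)\longrightarrow\Omega_n(\mathbb R^n,\mathbb R^n\setminus\{0\})=\mathbb Z\tag{6}$$
induced by $(x,v)\mapsto v$. Using integral homology in (6) instead defines a *homological index* $d_H$, which divides $d$.

**Theorem 2.** There is an algorithm that, given polynomial constraints with rational coefficients satisfying the standing assumptions, decides whether they are reducible.

*Proof.* Put $\Lambda_1=\Lambda\cap\{\|v\|\le1\}$ and $L=\Lambda\cap\{\|v\|=1\}$. Scaling $v$ shows that $(\Lambda_1,L)$ may replace $(\Lambda,\Lambda^\times)$ in (6).

Quantifier elimination yields a box $X$ and a description of $\Lambda_1$. We can then compute a triangulation of $X\times D$ in which $\Lambda_1$ and $X\times\partial D$ are unions of open simplices [2]. Let $(Y,Y_0)$ be the barycentric subdivision of the resulting pair $(X\times D,X\times\partial D)$. Let $A$ be the full subcomplex spanned by the barycenters of the open simplices in $\Lambda_1$, and let $A_0=A\cap Y_0$.

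Sending the weights of all other barycenters linearly to zero, and renormalizing, keeps each point of $\Lambda_1$ in its original open simplex. This deforms $(\Lambda_1,L)$ onto $(A,A_0)$.

We have $\Omega_n(Y,Y_0)=\mathbb Z$ and $\Omega_{n-1}(Y,Y_0)=0$. Excision and the exact sequence of the triple $(Y,A\cup Y_0,Y_0)$ therefore give an exact sequence
$$0\to\mathbb Z/d\mathbb Z\to\Omega_n(Y,A\cup Y_0)\to\Omega_{n-1}(A,A_0)\to0 .$$
The two bordism groups are finitely generated and abelian. A surjection between isomorphic groups of this kind is injective. Hence $d=1$ if and only if the two groups are isomorphic.

By the Freudenthal suspension theorem [12], each of them is an ordinary homotopy group of an explicit finite simply connected complex, namely the $(n+2)$-fold suspension of the mapping cone of the pair. By Brown's theorem [3], the homotopy groups of such complexes are computable. Theorem 1 completes the proof. △

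Under a constraint qualification the index has an elementary description.

**Assumption 3.1** At every $x\in\mathcal F$, each player's constraints satisfy the Mangasarian–Fromovitz condition. Equivalently, some vector has positive inner product with every $r_i(x)$ for which $g_i(x)=0$.

Unlike the regularity condition used in [8] to exclude infeasible limit points, this assumption says nothing about points outside $\mathcal F$. By a partition of unity it yields a continuous map $f:\mathbb R^n\to\mathbb R^n$ with
$$\langle f(x),r_i(x)\rangle>0\qquad\text{whenever }x\in\mathcal F\text{ and }g_i(x)=0.\tag{7}$$
Let $U_1,\dots,U_l$ be the connected components of the semialgebraic set $\{x:g(x)<0\}$. By (7), $f$ has no zero on their boundaries. Put $e_j=\deg(f,U_j,0)$.

**Theorem 3.** Under Assumption 3.1, the set $\Lambda$ is closed and $d=\gcd(e_1,\dots,e_l)$, with $d=0$ if $l=0$.

*Proof.* By the KKT theorem, the fiber of $\Lambda$ over $x\in\mathcal F$ is the cone generated by the active $r_i(x)$. By compactness there is $\gamma>0$ such that $\langle f(x),r_i(x)\rangle\ge\gamma$ whenever $x\in\mathcal F$ and $g_i(x)\ge-\gamma$. Hence bounded vectors of the cones have uniformly bounded coefficients, and $\Lambda$ is closed.

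Take a cycle, and scale $\omega$ so that $h=\omega+f\circ\xi$ has the same degree as $\omega$. By (7), $\langle f(x),v\rangle\ge0$ on $\Lambda$, so $f\circ\xi$ vanishes at every zero of $h$. All zeros of $h$ therefore lie in the open sets $V_j=\xi^{-1}(U_j)$.

On $V_j$ we have $\omega=0$, so $V_j$ misses $\partial M$ and $h=f\circ\xi$ there. The map $\xi:V_j\to U_j$ is proper and has a degree $m_j$. The degree of the cycle is thus $\sum_j m_je_j$.

It remains to find a cycle of degree $e_j$. On $U_j$ put
$$s(x)=\sum_i\frac1{-g_i(x)},\qquad b(x)=\sum_i\frac{r_i(x)}{-g_i(x)}.$$
By the choice of $\gamma$, there is a constant $\kappa$ such that
$$\langle f,b\rangle\ge\gamma s-\kappa,\qquad \|b\|\le\kappa s.\tag{8}$$
In particular $\|b\|\to\infty$ at $\partial U_j$.

Given $\varepsilon>0$, approximate $\|\varepsilon b\|$ within $1/4$ by a smooth function on $U_j$. Let $M$ be its sublevel set at a regular value in $(5/4,7/4)$. Then $M$ is a compact smooth domain in $\mathbb R^n$. We have $\|\varepsilon b\|\le2$ on $M$, and $\|\varepsilon b\|\ge1$ on $U_j\setminus\operatorname{int}M$. For small $\varepsilon$, (8) gives $\langle f,b\rangle>0$ on the latter set. Hence $\varepsilon b$ has degree $e_j$ on $M$.

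On $M$, the numbers $\lambda_i=-\varepsilon/g_i(x)$ are bounded uniformly in $\varepsilon\le1$ by (8), and $\lambda_ig_i(x)=-\varepsilon$. So every limit of points $(x,\varepsilon b(x))$ with $x\in M$ and $\varepsilon\to0$ lies in $\Lambda$. For small $\varepsilon$ we may therefore apply (R), and $x\mapsto\pi(x,\varepsilon b(x))$ is a cycle of degree $e_j$. △

As an example, let two players choose $x,y\in[-3,3]$, subject to $|x-2y|\le1$ and $|y-2x|\le1$ respectively. If the coupling constraints are penalized as in [8], the infeasible point $(3,3)$ is an equilibrium for all large penalty parameters. However, the strictly feasible set is convex, and $f=(x-2y,\ y-2x)$ satisfies (7) and has degree $-1$. Hence $d=1$, and Theorem 1 provides an exact game.

Theorem 3 might suggest that stable homotopy can be avoided altogether. We now show that it cannot, even for linear constraints.

**Theorem 4.** Let $A$ be a finite connected simplicial complex and $\alpha:A\to S^{k-1}$ a continuous map, with $k\ge2$. There is a two-player GNEP with rational linear constraints, bounded $\mathcal F$ and closed $\Lambda$, for which
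$$d\,\mathbb Z=\alpha_*\pi^s_{k-1}(A),\qquad d_H\,\mathbb Z=\alpha_*H_{k-1}(A).$$

*Proof.* After subdividing $A$, choose vectors $a_i\in\mathbb Q^k$ close to the values of $\alpha$ at the vertices $i$. We can arrange that the piecewise linear map $a(t)=\sum_it_ia_i$ has no zero on $A$, and that $a/\|a\|$ is homotopic to $\alpha$.

Let $J$ be the set of maximal simplices of $A$, and let $\Delta$ be the unit simplex of $\mathbb R^J$. Player I chooses $(x,z)\in\mathbb R^k\times\mathbb R^J$, and player II chooses $y\in\mathbb R^J$. Their constraints are
$$\begin{aligned}\text{I:}\quad& z=y,\qquad \langle a_i,x\rangle\le\sum_{\tau\in J,\ i\notin\tau}y_\tau\quad\text{for every vertex }i;\\ \text{II:}\quad& y=z,\qquad y\in\Delta,\qquad x=0.\end{aligned}$$

The feasible points are those with $x=0$ and $z=y\in\Delta$. Let $\tau(y)$ be the intersection of the simplices $\tau\in J$ with $y_\tau>0$; it may be empty. At a feasible point, the inequality for $i$ is active exactly when $i\in\tau(y)$. Neither player can change $z$ or $y$ unilaterally. Thus $\Lambda$ is identified with $\Gamma\times\mathbb R^{2|J|}$, where the second factor carries the components of $v$ belonging to $z$ and $y$, and
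$$\Gamma=\{(y,v)\in\Delta\times\mathbb R^k:\ v\in\operatorname{cone}\{a_i:i\in\tau(y)\}\}.$$
The cone of the empty set is $\{0\}$.

The set $\Gamma$ is a finite union of polyhedra, so it is closed. It is contractible, since it deforms onto $\Delta\times\{0\}$. Put $L=\Gamma\cap\{\|v\|=1\}$. The suspension isomorphism removes the factor $\mathbb R^{2|J|}$ from (6). The exact sequence of the pair $(\Gamma,L)$ then identifies (6) with the map
$$\pi^s_{k-1}(L)\to\pi^s_{k-1}(S^{k-1})=\mathbb Z$$
induced by $(y,v)\mapsto v$. The same holds in integral homology.

Consider the compact polyhedron $R=\{(y,t)\in\Delta\times A:\ t\in\tau(y)\}$ and the two maps
$$R\to A,\quad (y,t)\mapsto t,\qquad\qquad R\to L,\quad (y,t)\mapsto\Big(y,\frac{a(t)}{\|a(t)\|}\Big).$$
Both are surjective. A fiber of the first is a face of $\Delta$. A fiber of the second is the set of $t\in\tau(y)$ for which $a(t)$ lies on a given ray. So all fibers are compact and convex.

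By Smale's Vietoris theorem [19], a continuous surjection between compact polyhedra with contractible and locally contractible fibers is a homotopy equivalence. Hence $L$ is homotopy equivalent to $A$, and under this equivalence $(y,v)\mapsto v$ corresponds to $\alpha$. △

**Corollary 1.** Let $\beta:S^a\to S^b$ be continuous, with $a>b\ge2$. There is a two-player GNEP with linear constraints and a bounded feasible set that is solvable for all objectives, has $d_H=1$, and has $d$ equal to the order of the stable class of $\beta$. Its constraints are reducible if and only if $\beta$ is stably null-homotopic. For the Hopf map $S^3\to S^2$ they are not reducible.

*Proof.* Attach an $(a+1)$-cell to $S^b$ along $\beta$, and call the result $A$. Up to homotopy equivalence, $A$ is a finite connected simplicial complex. Let $\alpha:A\to S^{a+1}$ collapse $S^b$. It induces an isomorphism on $H_{a+1}$, so Theorem 4 gives $d_H=1$. In the exact sequence
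$$\pi^s_{a+1}(A)\xrightarrow{\ \alpha_*\ }\mathbb Z\longrightarrow\pi^s_a(S^b),$$
the second map sends a generator to the stable class of $\beta$. So $d$ is the order of this class. The order is finite by Serre's theorem, and it is $2$ for the Hopf map [12]. Since $d\neq0$, the GNEP is solvable for all objectives. The statement on reducibility follows from Theorem 1. △

An irreducible problem with $d=d_H=2$ needs only four variables. Let $b_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)$. Player I chooses $x\in\mathbb R^2$ subject to
$$\langle b_{2i},x-y\rangle+\langle b_i,y\rangle\le1,\qquad i=1,\dots,5,$$
and player II chooses $y\in\mathbb R^2$ subject to $y=x$. The feasible set is a pentagon. As above, $\Lambda=\Gamma\times\mathbb R^2$ with $\Gamma$ contractible. Now $L$ is a circle, along which $v$ turns by $4\pi/5$ at each of the five corners. Hence $d=2$. The obstruction here is the one that prevents a continuous choice of a complex square root.

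## 4 Conclusions

For player-convex GNEPs with semialgebraic constraints and a bounded feasible set, a continuous reduction to a convex Nash game on compact sets exists exactly when the reduction index is one. Any such reduction, even one valid only for linear objectives, can be replaced by a smooth exact penalization with two auxiliary players. The condition is decidable for rational polynomial constraints. Already for linear constraints, it is not implied by solvability for all objectives together with homological index one.

Two limits should be kept in mind. The map $\Psi$ comes from extension theorems, and we give no bound on the cost of constructing or evaluating it. The negative results concern reductions that are continuous in the objectives, and they do not exclude algorithms that branch on the data. It would be useful to find explicit maps $\Psi$ for structured constraints, and to determine how much branching is needed when $d\ge2$.

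## References

1. Q. Ba and J.-S. Pang. Exact penalization of generalized Nash equilibrium problems. *Operations Research* 70 (2022); arXiv:1811.10674.
2. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition, Springer (Berlin 2006).
3. E.H. Brown. Finite computability of Postnikov complexes. *Annals of Mathematics* 65 (1957) 1–20.
4. G. Debreu. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38 (1952) 886–893.
5. A. Dold. The fixed point index of fibre-preserving maps. *Inventiones Mathematicae* 25 (1974) 281–297.
6. F. Facchinei and C. Kanzow. Penalty methods for the solution of generalized Nash equilibrium problems. *SIAM Journal on Optimization* 20 (2010) 2228–2253.
7. F. Facchinei and L. Lampariello. Partial penalization for the solution of generalized Nash equilibrium problems. *Journal of Global Optimization* 50 (2011) 39–57.
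8. F. Facchinei and J.-S. Pang. Exact penalty functions for generalized Nash problems. In G. Di Pillo and M. Roma, editors, *Large-Scale Nonlinear Optimization*, 115–126, Springer (New York 2006).
9. A. Filos-Ratsikas, K.A. Hansen, K. Høgh and A. Hollender. FIXP-membership via convex optimization: games, cakes, and markets. arXiv:2111.06878.
10. S. Govindan, R. Laraki and L. Pahl. On sustainable equilibria. *Journal of Economic Theory* 213 (2023) 105736.
11. S. Govindan and R. Wilson. Metastable equilibria. *Mathematics of Operations Research* 33 (2008) 787–820.
12. A. Hatcher. *Algebraic Topology*, Cambridge University Press (Cambridge 2002).
13. M.W. Hirsch. *Differential Topology*, Springer (New York 1976).
14. S.-T. Hu. *Theory of Retracts*, Wayne State University Press (Detroit 1965).
15. Y.J. Levy. Projections and functions of Nash equilibria. *International Journal of Game Theory* 45 (2016) 435–459.
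16. Y.J. Levy. Slicing the Nash equilibrium manifold. *Journal of Fixed Point Theory and Applications* 25 (2023) 85.
17. J.-S. Pang and M. Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. *Computational Management Science* 2 (2005) 21–56.
18. J.B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 33 (1965) 520–534.
19. S. Smale. A Vietoris mapping theorem for homotopy. *Proceedings of the American Mathematical Society* 8 (1957) 604–610.
20. R.M. Switzer. *Algebraic Topology: Homotopy and Homology*, Springer (Berlin 1975).
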